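# What an Energy Budget Buys: Exact Compression and Accuracy Exponents for Zero-Skipping ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference hardware can skip any multiply-and-accumulate (MAC) operation that has a zero operand. A network may therefore store far more weights than it pays for on one input. This paper determines how many more, and what accuracy they provide. We consider ReLU networks on $[0,1]^d$ with $L$ hidden layers, unrestricted width and real weights, where $d$ and $L$ are fixed. Energy is the number of MACs that are not skipped.

We prove that a network using energy at most $E$ on every input can be pruned, without changing its function, to $E^{\beta+o(1)}$ weights. Here $\beta=\min\{L-1,\frac{dL+1}{d+1}\}$ if $d,L\ge2$, and $\beta=\lceil L/2\rceil$ otherwise. This exponent is optimal. We also prove that, for every $s>0$ and $1\le p<\infty$, the optimal $L^p$ error on the $s$-Hölder unit ball is $E^{-\alpha+o(1)}$, where $\alpha=\min\{s\beta/d,\,2\lceil L/2\rceil\}$. The exponent is the same whether the budget holds on every input or only on average over a uniform input. For $s\le\max\{2,d\}$, an energy certificate that charges every stored weight needs essentially the $\beta$-th power of the optimal budget.

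## 1 Introduction

Deep neural networks (DNNs) run on many devices whose energy supply is fixed in advance. Yang, Zhu and Liu (2019) made this limit a constraint of training and asked for the most accurate network within a given budget. They count the operations that survive zero-skipping, bound the count using sparse weights and fixed input masks, and project onto the resulting constraint by solving a knapsack problem.

Their method guarantees that the budget is met, but it does not say what accuracy the budget permits. Their bound also charges each stored weight on every inference. In a ReLU network, different inputs activate different neurons, so the true cost can be much lower. This paper addresses the underlying question: *how many weights can an energy budget support, and what is the best accuracy that they achieve?*

A first guess is that a budget $E$ supports a tree that branches $E$ ways in every layer. That guess is wrong. To choose among many branches, a network must divide its input region finely, which takes many simultaneously active neurons. To reach many branches, those neurons need many outgoing weights. The budget limits the product of these two quantities. We determine the resulting tradeoff. In a deep network, each layer multiplies the number of usable weights by about $E^{d/(d+1)}$.

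For fixed depth and input dimension, our contributions are as follows.

- We prove a compression theorem with the optimal exponent. It bounds the number of weights that a ReLU network needs in terms of its energy alone.
- We determine the energy–accuracy exponent on Hölder classes for every depth, dimension and smoothness, in $L^p$ with $p<\infty$. The lower bound holds under an average budget, and a construction with a worst-case guarantee attains it.
- We show that guarantees based on weight sparsity and fixed masks lose a power of the budget when $L\ge3$ and $s\le\max\{2,d\}$. This power grows linearly with depth.

## 2 Related Work

**Energy-Aware Compression.** Yang, Chen and Sze (2017) use an energy estimate to direct pruning. Yang, Zhu and Liu (2019) impose a budget, and they observe experimentally that sparsity predicts energy poorly. Their theorems concern one projection step. Šíma, Vidnerová and Mrázek (2024) bound the data movement needed to evaluate given layers. Kranzlmüller, Esser and Kutyniok (2026) compare architectures by normalizing energy with upper bounds on region counts. These works do not determine the accuracy available at a given budget.

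**Approximation by Network Size.** Approximation rates in terms of weights, width and depth are well understood (Yarotsky, 2017; Siegel, 2023; Nagler, 2026). We use two standard lower-bound methods from this literature: counting sign patterns and counting affine pieces. Both normally start from a bound on network size. Here that bound has to be derived from the energy.

**Sparse Activation.** Uchizawa, Douglas and Maass (2006) measure the energy of a threshold circuit by its firing gates and use decision trees to reduce it. The closest approximation results are those of Baykal et al. (2022) and Kratsios et al. (2024). They approximate Lipschitz or Hölder functions with little computation per input, using a hash function or a search tree to select a local model. We borrow the idea of routing to local models. In our setting the router must itself consist of ReLU layers, and it is charged against the same depth and energy. To our knowledge, matching bounds in this setting were not known.

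## 3 Modeling Inference Energy

### 3.1 Networks

Let $\Omega=[0,1]^d$ and $\sigma(z)=\max\{z,0\}$. A *network of depth $L$* has $d$ inputs in layer $0$, finitely many hidden neurons in layers $1,\dots,L$, and one output. Hidden layers may be empty. Each edge leads to a later layer and carries a nonzero real weight.

A hidden neuron computes $v(x)=\sigma(z_v(x))$, where $z_v$ is a bias plus the weighted sum of its predecessors. The output $\Phi(x)$ is such a sum without $\sigma$. Skip connections are allowed, and convolution layers are included by unrolling them.

### 3.2 Energy for Computation

Write $\deg(v)$ for the number of edges leaving an input or hidden neuron $v$. The energy on input $x$ is
$$\mathcal E(x)=\sum_{v:\ v(x)\ne0}\deg(v).$$
For a layered network this equals $\sum_\ell\operatorname{sum}(\operatorname{supp}(X^{(\ell)})\operatorname{supp}(W^{(\ell)}))$. That is the exact MAC count in Section 3.2 of Yang, Zhu and Liu (2019), before they bound it by the number of weights.

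### 3.3 Energy for Data Access

Our lower bounds apply to any energy model that includes the MAC cost.

Our constructions use no skip connections, have $O(E)$ neurons in the first hidden layer, and have nonpositive biases in all later hidden layers. A later neuron that receives no nonzero input therefore need not be visited. Suppose the hardware fetches only the outgoing weights of nonzero activations, as proposed by Han et al. (2016), and visits only the neurons they reach. At constant cost per access, the total energy of our constructions is then $O(E)$. This does not hold for hardware that loads every stored weight, as the systolic-array model of Yang, Zhu and Liu does.

## 4 Energy-Constrained Approximation

Fix $s>0$ and $1\le p<\infty$, and put $r=\lceil s\rceil-1$. Consider functions on $\mathbb R^d$ whose derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $1$. Let $\mathcal F^s$ be the set of their restrictions to $\Omega$.

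The best error with an energy guarantee is
$$\varepsilon_{\max}(E)=\sup_{f\in\mathcal F^s}\ \inf\Big\{\|f-\Phi\|_{L^p(\Omega)}:\ \Phi\text{ has depth }L,\ \max_{x\in\Omega}\mathcal E(x)\le E\Big\}.$$
Define $\varepsilon_{\rm avg}(E)$ in the same way, with the weaker constraint $\int_\Omega\mathcal E\le E$.

Throughout, $E$ is sufficiently large. The positive constants $c$ and $C$ depend only on $d,L,s,p$ and may change from line to line.

## 5 Optimal Exponents

Define
$$\beta=\begin{cases}\min\Big\{L-1,\ \dfrac{dL+1}{d+1}\Big\},& d\ge2\text{ and }L\ge2,\\[2mm] \lceil L/2\rceil,&\text{otherwise},\end{cases}\qquad\quad\alpha=\min\Big\{\frac{s\beta}{d},\ 2\lceil L/2\rceil\Big\}.$$

**Theorem 1 (Compression).** *Let $\Phi$ be a network of depth $L$ with $\int_\Omega\mathcal E\le E$.*

1. *By deleting hidden neurons and adjusting biases, one obtains a network with at most $E^\beta e^{C\sqrt{\log E}}$ edges that equals $\Phi$ on $\Omega$ outside a set of measure at most $e^{-c\sqrt{\log E}}$.*
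2. *If $\mathcal E\le E$ throughout $\Omega$, the exceptional set can be taken empty.*
3. *The exponent $\beta$ cannot be lowered. This remains true if $\mathcal E\le E$ throughout $\Omega$ and the replacement may be any depth-$L$ network that agrees with $\Phi$ outside measure $o(1)$.*

The proof subdivides $\Omega$ in rounds and records when each preactivation becomes affine on the cells. Neurons for which this happens early are active at the vertices of a small subdivision, so they have few outgoing edges in total. Neurons for which it happens late are reached by paths with little branching, so they are few in number. Balancing the two counts gives $(dL+1)/(d+1)$.

**Theorem 2 (Accuracy).** *For all integers $d,L\ge1$, all $s>0$ and all $1\le p<\infty$,*
$$E^{-\alpha}e^{-C\sqrt{\log E}}\ \le\ \varepsilon_{\rm avg}(E)\ \le\ \varepsilon_{\max}(E)\ \le\ E^{-\alpha}(\log E)^C.$$

The construction uses $L-1$ layers to locate the input in a grid and the last layer to evaluate a local model. Separate subnetworks refine separate coordinates, and their cells are then intersected. Coarse components of the target are evaluated on thin slabs, which lets the construction cover every smoothness. Both proofs are given in the appendices.

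## 6 Evaluation of the Exponents

Table 1 lists values of $\beta$. Since $\beta\le\min\{L,\ d\lceil L/2\rceil\}$, we have $\alpha=s\beta/d$ whenever $s\le\max\{2,d\}$.

*Table 1: A budget $E$ supports $E^{\beta+o(1)}$ weights.*

| $L$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $d=1$ | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 |
| $d=2$ | 1 | 1 | 2 | 3 | 11/3 | 13/3 | 5 | 17/3 |
| $d=3$ | 1 | 1 | 2 | 3 | 4 | 19/4 | 11/2 | 25/4 |
| $d\ge6$ | 1 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |

**Fixed Masks.** The constraint of Yang, Zhu and Liu (2019) charges at least one MAC per edge, whatever the masks are. Charging only the edges that leave unmasked neurons would not help, since masked neurons can be deleted. By Lemma 4 below, error $\varepsilon$ on $\mathcal F^s$ then needs a certified budget of at least $\varepsilon^{-d/s+o(1)}$.

When $\alpha=s\beta/d$, Theorem 2 shows that the true requirement is $\varepsilon^{-d/(s\beta)+o(1)}$. For Lipschitz functions of two variables at depth seven, the two budgets are about $\varepsilon^{-2}$ and $\varepsilon^{-2/5}$.

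**Memory.** In the same regime, Theorem 1 prunes the networks of Theorem 2 to $\varepsilon^{-d/s+o(1)}$ edges without raising their energy. One network therefore attains the optimal exponents for both energy and weight count.

## 7 Conclusion

At fixed depth and dimension, the number of unskipped MACs controls both the usable size and the accuracy of a ReLU network, with the exponents $\beta$ and $\alpha$. Requiring the budget on every input does not change these exponents. Certifying it by counting stored weights can cost a power that grows with depth.

The results are asymptotic and concern representation. The constants grow at least exponentially in our proofs as $d$ and $L$ increase, and the construction uses large weights and exact arithmetic. We do not show that gradient-based training finds these networks.

# Appendices

## A. Proof of Theorem 1, Parts 1 and 2

### Preparing the Network

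Put $T=e^{\sqrt{\log E}}$, $B=TE$ and $S=\{x\in\Omega:\mathcal E(x)>B\}$. Markov's inequality gives $|S|\le1/T$. Under a worst-case budget, $S$ is empty.

Repeatedly delete any hidden neuron that has no outgoing edge or is constant on $\Omega\setminus S$. In the second case, add its contribution to the biases of its successors. The remaining values on $\Omega\setminus S$ do not change. The resulting *reduced network* has three properties:

- At every $x\in\Omega\setminus S$, the nonzero hidden neurons have total degree at most $B$.
- The inputs have total degree at most $B$, because some point of $\Omega\setminus S$ has no zero coordinate.
- Every hidden neuron has an incoming edge and degree between $1$ and $B$.

In this appendix, degrees refer to the reduced network.

**Lemma 1.** *Let $S'\subset[0,1]^k$ be measurable and let $\delta>0$ be small. Consider finitely many $k$-simplices in $[0,1]^k$ with disjoint interiors. One can discard some of them and replace each of the others by a subsimplex with no vertex in $S'$, losing total volume at most $C\delta+|S'|\delta^{-k}$.*

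*Proof.* At a vertex $y$ of a simplex $\Delta$, the corner $y+\delta(\Delta-y)$ has volume $\delta^k|\Delta|$. Discard $\Delta$ if one of its corners lies in $S'$. This loses volume at most $|S'|\delta^{-k}$ in total.

Otherwise choose a point outside $S'$ in each corner. The matrix of their barycentric coordinates is $I+O(\delta)$, so they span a simplex of volume at least $(1-C\delta)|\Delta|$. ∎

We call this operation *shrinking*. It is omitted when $S$ is empty.

### Subdividing the Cube

We use the following form of the cutting lemma (Chazelle and Friedman, 1990). Let a $d$-simplex, finitely many hyperplanes with nonnegative weights, and a number $\rho\ge1$ be given. Then the simplex can be covered by at most $C\rho^d$ subsimplices with disjoint interiors, such that the hyperplanes meeting any one interior carry at most a $1/\rho$ fraction of the total weight. The weighted form follows from the usual one by repeating hyperplanes. We apply it hierarchically, as in Chazelle (1993).

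Fix a simplex $\Delta$. Proceeding through the layers, call a hidden neuron $v$

- *ready* if all its hidden predecessors are settled;
- *settled* if it is ready and either $z_v\ge0$ on $\Delta$ or $z_v\le0$ on $\Delta$;
- *pending* if it is ready but not settled.

On $\Delta$, ready neurons have affine preactivations and settled neurons have affine outputs. Being ready and being settled both pass to subsimplices. An affine function that is positive somewhere on $\Delta$ is positive at a vertex. Hence, if no vertex of $\Delta$ lies in $S$,
$$\sum_{v\text{ ready},\ v\not\equiv0\text{ on }\Delta}\deg(v)\le(d+1)B.\tag{1}$$

We build a forest of simplices. For level $0$, triangulate $\Omega$ into $d!$ simplices and shrink them with $\delta=T^{-1/(d+1)}$.

The *age* of a neuron pending on $\Delta$ is the number of proper ancestors of $\Delta$ on which it is pending. Give its hyperplane $\{z_v=0\}$ the weight $\deg(v)T^{\text{age}}$. To form the next level, apply the cutting lemma in each simplex with $\rho=2T$, and shrink again. Level $j$ has at most $d!\,(CT^d)^j$ simplices, and they miss volume at most $C(j+1)\delta$.

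Put $H=2(d+1)B$ and $\tau(v)=1+\lfloor\log_T(H/\deg v)\rfloor$. Let $h(v)=0$ if $v$ has no hidden predecessor. Otherwise let $h(v)$ be the maximum of $h(u)+\tau(u)$ over its hidden predecessors $u$.

**Lemma 2.** *Each hidden neuron $v$ is ready on every simplex of level at least $h(v)$. Moreover, for $L\ge2$,*
$$\sum_{v\text{ in layers }1,\dots,L-1}T^{h(v)}\le LB(TH)^{L-2}.\tag{2}$$

*Proof.* We first show that the total weight in each simplex is at most $H$. At level $0$ this follows from (1). In a child simplex, the neurons that were also pending in the parent had total weight at most $H/(2T)$ there. They now have weight at most $H/2$. The other pending neurons have age $0$, and by (1) they contribute at most $H/2$.

A pending neuron $v$ therefore has age less than $\tau(v)$. So it is settled at most $\tau(v)$ levels after it becomes ready. The first assertion follows by induction over the layers.

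For (2), consider paths $x_i\to u_1\to\dots\to u_m$ from an input through $m$ hidden neurons. For each $m\ge1$,
$$\sum_{\text{paths}}\ \prod_{k<m}\frac1{\deg(u_k)}\le B.$$
For $m=1$ this is the bound on the input degrees. The sum cannot increase with $m$, because a path has at most $\deg(u_m)$ extensions.

Each $v$ is the endpoint of such a path with $h(v)=\sum_{k<m}\tau(u_k)$. Also $T^{\tau(u)}\le TH/\deg(u)$. Summing over $m\le L-1$ gives (2). ∎

### Subdividing a Line

**Lemma 3.** *Let $\Lambda\subset\Omega$ be a unit segment on which $S$ has length at most $2/T$, and let $0\le k\le L$. There are at most $(7B)^k$ intervals in $\Lambda$, with disjoint interiors and endpoints outside $S$, on each of which all hidden neurons in layers at most $2k$ are affine. Their total length is at least $1-CT^{-1/2}$, and they cover $\Lambda$ if $S$ is empty.*

*Proof.* Suppose an interval has endpoints outside $S$ and all layers before $\ell$ are affine on it. Consider the hidden neurons in layers $\ell$ and $\ell+1$.

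First take those with an affine preactivation but a nonaffine output. Each has one kink and is positive at an endpoint. Their total degree is at most $2B$, and so is their number.

Any neuron $v$ with a nonaffine preactivation lies in layer $\ell+1$. It has $m_v\ge1$ predecessors of the first kind, and $\sum_vm_v\le2B$. Its preactivation has at most $m_v+1\le2m_v$ pieces, and $\sigma$ adds at most one kink inside each piece.

The two layers thus create at most $6B$ kinks, and so at most $7B$ subintervals. Apply this step $k$ times, shrinking with $\delta=T^{-1/2}$ at the start and after each step. ∎

### Counting the Edges

Let $j=\lfloor\frac{L-1}{d+1}\log_TB\rfloor$, so that $j\le C\sqrt{\log E}$. Let $G$ be the union of the level-$j$ simplices with $S$ removed. Then $|\Omega\setminus G|\le e^{-c\sqrt{\log E}}$, and $G=\Omega$ if $S$ is empty.

Delete the hidden neurons that vanish on $G$. Then repeatedly absorb hidden neurons without incoming edges into the biases. The function on $G$ is unchanged.

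Let $D_\ell$ be the number of surviving edges that leave layers $0,\dots,\ell$. Layer $\ell$ has at most $D_{\ell-1}$ surviving neurons, and layer $L$ feeds only the output. Therefore
$$D_\ell\le(1+B)D_{\ell-1},\qquad D_L\le2D_{L-1}.$$
Applying (1) at level $0$ gives $D_1\le CB$. Hence
$$D_L\le CB^{\max\{L-1,1\}}.\tag{3}$$

For $L\ge2$, split the survivors in layers $1,\dots,L-1$ according to whether $h(v)\le j$. Those with $h(v)\le j$ are ready on every level-$j$ simplex and are nonzero on at least one. By (1), their total degree is at most $CB(CT^d)^j$.

By (2), there are at most $LB(TH)^{L-2}T^{-j-1}$ others, and each has degree at most $B$. Since $T^j\le B^{(L-1)/(d+1)}<T^{j+1}$, we obtain
$$D_L\le C\,(C^j+T^L)\,B^{1+d(L-1)/(d+1)}\le E^{(dL+1)/(d+1)}e^{C\sqrt{\log E}}.\tag{4}$$

Bounds (3) and (4) prove the claim except when $d=1$ and $L$ is even. In that case, define $G$ from the intervals of Lemma 3 with $k=L/2-1$, and prune in the same way. On each interval, all neurons in layers at most $L-1$ have affine preactivations. Every survivor among them is thus positive at an endpoint of some interval. This gives $D_{L-1}\le B+2B(7B)^k$, and so $D_L\le CB^{L/2}$. ∎

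## B. Proof of Theorem 2: Lower Bound

The next lemma is a standard VC-dimension argument; compare Siegel (2023).

**Lemma 4.** *For each $W\ge2$ there is $f\in\mathcal F^s$ with the following property. Every depth-$L$ network $\Psi$ with at most $W$ edges satisfies $|f-\Psi|\ge c(W\log W)^{-s/d}$ on a set of measure greater than $2^{-d}/8$.*

*Proof.* Fix a smooth function $\psi$ supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Let $N=m^d$. For $\omega\in\{\pm1\}^N$ and a small constant $c_0$, the function
$$f_\omega(x)=c_0m^{-s}\sum_{i\in\{0,\dots,m-1\}^d}\omega_i\,\psi(mx-i)$$
belongs to $\mathcal F^s$. Suppose that each $f_\omega$ has a network $\Psi_\omega$ with $|f_\omega-\Psi_\omega|<c_0m^{-s}$ outside measure $2^{-d}/8$.

Choose $y$ uniformly in $[1/4,3/4]^d$. The expected fraction of the points $(i+y)/m$ at which $\Psi_\omega$ has the wrong sign is at most $1/8$. So for some $y$, at least half of the vectors $\omega$ have at most $N/4$ errors. A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. The networks therefore realize at least $e^{N/8}/2$ sign patterns on these $N$ points.

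After removing isolated neurons, there are at most $e^{CW\log W}$ graphs. A ReLU architecture with $O(W)$ parameters and fixed depth has VC-dimension at most $V=CW\log W$ (Bartlett et al., 2019). For $N\ge V$, Sauer's lemma bounds the total number of patterns by $e^{CV}(eN/V)^V$. This forces $N\le CV$. Taking $m$ to be a sufficiently large constant multiple of $V^{1/d}$ gives a contradiction. ∎

Apply Lemma 4 with the edge bound of Theorem 1. The exceptional set in that theorem has measure $o(1)$, so
$$\varepsilon_{\rm avg}(E)\ge E^{-s\beta/d}e^{-C\sqrt{\log E}}.$$

For the other term of $\alpha$, take $f=c\,x_1^2\in\mathcal F^s$. By Fubini's theorem and Markov's inequality, at least half of the unit segments parallel to the first axis satisfy the hypothesis of Lemma 3. On each such segment, the reduced network is affine on at most $N=(7B)^{\lceil L/2\rceil}$ intervals of total length $1-o(1)$.

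An affine function is within $\eta$ of $c\,x_1^2$ only on a set of length at most $C\sqrt\eta$. Take $\eta$ to be a small constant times $N^{-2}$. The reduced network equals $\Phi$ outside $S$, so $|f-\Phi|>\eta$ on at least half of each of these segments. Hence
$$\varepsilon_{\rm avg}(E)\ge\eta/4\ge E^{-2\lceil L/2\rceil}e^{-C\sqrt{\log E}}.\qquad∎$$

## C. Proof of Theorem 2: Upper Bound

### Local Models

A *shallow function of size $N$* is a linear combination of at most $N$ functions $\sigma(g)$ with $g$ affine. We need the following auxiliary estimate. Its proof combines the ridge decomposition of Petrushev (1998) with stratified sampling in the manner of Makovoz (1996).

**Lemma 5.** *Let $F$ have $s$-Hölder norm at most $1$ on $[-1,1]^d$. For $N\ge2$, a shallow function of size $CN$ approximates $F$ in $L^p(\{\|x\|_2\le1/2\})$ within $CN^{-\min\{s/d,2\}}\log^3N$.*

*Proof.* For $d=1$, use piecewise linear interpolation. Let $d\ge2$ and let $\mathbb B$ be the unit ball. We first treat a polynomial $P$ of degree at most $m$, where $m\ge1$.

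*Step 1: ridge decomposition.* Let $U_k$ be the orthonormal polynomials on $[-1,1]$ for the weight $w(z)=(1-z^2)^{(d-1)/2}$. Put $A_k(\xi)=\int_{\mathbb B}P(y)U_k(\xi\cdot y)\,dy$. Petrushev (1998, Theorem 3.1) gives constants $0<\nu_k\le C(k+1)^{d-1}$ such that
$$P(x)=\int_{\mathbb S^{d-1}}g_\xi(\xi\cdot x)\,d\xi,\qquad g_\xi=\sum_{k\le m}\nu_kA_k(\xi)U_k,\qquad\|P\|_{L^2(\mathbb B)}^2=\sum_{k\le m}\nu_k\|A_k\|_{L^2(\mathbb S^{d-1})}^2.$$

By Carathéodory's theorem, the sphere has a cubature rule that is exact in degree $2m$, with $q\le Cm^{d-1}$ nodes $\xi_i$ and positive weights $\omega_i$. Both $g_\xi(\xi\cdot x)$ and $\|g_\xi\|_{L^2(w)}^2$ are polynomials of degree at most $2m$ in $\xi$. With $G_i=\omega_ig_{\xi_i}$, it follows that
$$P(x)=\sum_iG_i(\xi_i\cdot x),\qquad\sum_i\omega_i\|g_{\xi_i}\|_{L^2(w)}^2\le Cm^{d-1}\|P\|_{L^2(\mathbb B)}^2.$$

For a polynomial $g$ of degree at most $m$, the Gegenbauer differential equation gives
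$$\int_{-1}^1 (g')^2(1-z^2)^{a+1}\le m(m+2a+1)\int_{-1}^1 g^2(1-z^2)^a.$$
Applying this twice, and then Cauchy–Schwarz, yields
$$V:=\sum_i\int_{-1/2}^{1/2}|G_i''|\le Cm^{(d+3)/2}\|P\|_{L^2(\mathbb B)}.$$

*Step 2: sampling.* Let $n\ge m^{d-1}$. On $[-1/2,1/2]$, the function $G_i(z)$ is an affine function plus $\int_{-1/2}^{1/2}\sigma(z-b)G_i''(b)\,db$. For each $i$, divide $[-1/2,1/2]$ into intervals $I$ with
$$|I|\le m^{d-1}/n,\qquad\mu_I:=\int_I|G_i''|\le V/n.$$
At most $Cn$ intervals are needed in total.

For $b\in I=[b_0,b_1]$, write
$$\sigma(z-b)=\frac{b_1-b}{|I|}\sigma(z-b_0)+\frac{b-b_0}{|I|}\sigma(z-b_1)+e_b(z).$$
Here $|e_b|\le|I|$, and $e_b$ vanishes outside the interior of $I$. The first two terms integrate to a shallow function of size two.

If $\mu_I>0$, sample $b$ with density $|G_i''|/\mu_I$, independently for each interval. Replace $\int_Ie_b\,G_i''(b)\,db$ by $\mu_I\operatorname{sign}(G_i''(b))\,e_b$. This replacement is unbiased and has size three.

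At a fixed $x$, at most one interval per direction contributes to the error. The error is thus a sum of at most $q$ independent centered variables, each bounded by $2Vm^{d-1}/n^2$. By Hoeffding's inequality and Fubini's theorem, some outcome has $L^p$ error at most
$$C\sqrt q\,Vm^{d-1}n^{-2}\le Cm^{2d}n^{-2}\|P\|_{L^2(\mathbb B)}.\tag{5}$$

*Step 3: summing over degrees.* Jackson's theorem gives polynomials $P_k$ of degree at most $2^k$ with $\|F-P_k\|_\infty\le C2^{-ks}$. Apply (5) to $P_0$ and to each difference $P_k-P_{k-1}$ with $2^{kd}\le n$. The total size is $O(n\log n)$. The error is at most
$$Cn^{-s/d}+Cn^{-2}\sum_{2^{kd}\le n}2^{k(2d-s)}\le Cn^{-\min\{s/d,2\}}\log n.$$
Take $n$ of order $N/\log N$. ∎

A shallow function of size $N$ has energy at most $(d+1)N$. After rescaling, Lemma 5 proves the upper bound for $L\le2$. From now on, $L\ge3$.

### Gating

The weights below depend on a parameter $M\to\infty$, within a fixed graph.

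**Definition.** Let $R\subset\Omega$ be a nonempty compact polytope and let $\mathcal G$ be a finite list of affine functions. A *block* for $(R,\mathcal G)$ consists of neurons $u$ and $v_g$, $g\in\mathcal G$, in one layer. For large $M$ they satisfy the following conditions on $\Omega$.

1. $0\le u\le1$, and $u=1$ on $R$. Given any neighborhood of $R$, the neuron $u$ vanishes outside it once $M$ is large enough.
2. $0\le v_g\le Ku$ and $|v_g-\sigma(g)|\le K(1-u)$, for some $K$ independent of $M$.

Thus the whole block is zero wherever $u=0$, and $v_g\to\sigma(g)\mathbf 1_R$ pointwise and boundedly. In the first layer, $u=\sigma(1)$ and $v_g=\sigma(g)$ form a block for $\Omega$.

**Lemma 6.** *Suppose a layer contains blocks for $R_1,\dots,R_q$, and the first list contains $x_1,\dots,x_d$. Let each of $\ell_1,\dots,\ell_k$ occur in one of the lists. Suppose that*
$$R=R_1\cap\dots\cap R_q\cap\{\ell_1\le0,\dots,\ell_k\le0\}$$
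*is nonempty. Then a block for $R$, with any list, can be placed in the next layer. Each of its neurons has at most $q+k+d$ incoming edges and a nonpositive bias.*

*Proof.* For $g=c_0+\sum c_ix_i$, put $y_g=c_0+\sum c_iv_{x_i}$, using the first block. There is a number $Y\ge1$, independent of $M$, with $|y_g|\le Y$ and $|y_g-g|\le Y(1-u_1)$. Define
$$\pi=M^2\sum_{i\le q}(1-u_i)+M\sum_{i\le k}v_{\ell_i},\qquad u=\sigma(1-\pi),\qquad v_g=\sigma(y_g-Y\pi).$$
The edge count is immediate, and the biases are negative for large $M$. We have $\pi\ge0$, with equality on $R$.

Condition 2 for the old blocks gives
$$\pi\ge(M^2-kKM)\sum_i(1-u_i)+M\sum_i\sigma(\ell_i).$$
For large $M$, the inequality $u>0$ therefore forces every $u_i>0$ and every $\ell_i<1/M$. Condition 1 follows by compactness.

Next, $v_g\le\sigma(Y-Y\pi)=Yu$. If $\pi<1$, then $1-u=\pi\ge1-u_1$, so $|v_g-\sigma(g)|\le2Y(1-u)$. If $\pi\ge1$, then $u=v_g=0$, and condition 2 holds because $g$ is bounded. ∎

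### Routing

Fix an integer $n\ge1$ and an injective affine map $z:\Omega\to[0,1]^d$. For $a\in\mathbb Z_{\ge0}^d$, the *cells of grid $a$* are the nonempty sets
$$\{x\in\Omega:\ k_i2^{-a_i}\le z_i(x)\le(k_i+1)2^{-a_i}\text{ for all }i\},$$
indexed by integers $0\le k_i<2^{a_i}$. No point lies in more than $2^d$ cells. If each cell has one block, compactness shows that for large $M$ at most $2^d$ of these blocks are nonzero at any input.

For $\lambda\in\{0,\dots,n\}$, call $(a,\lambda)$ *$t$-admissible* if
$$|a|_1+\lambda+\max\{|a|_\infty,n\}\le tn,\qquad|a|_\infty\le\lfloor t/2\rfloor n,\qquad|a|_\infty+\lambda\le\lceil t/2\rceil n.\tag{6}$$

**Lemma 7.** *Let $2\le t\le L$ and let $(a,\lambda)$ be $t$-admissible. Assign to each cell of grid $a$ a list of $O(2^\lambda)$ affine functions. There is a network whose layer $t$ contains blocks for all these cells and lists. For large $M$, the edges entering its first $t$ layers use energy $O(2^n)$ on every input.*

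*Proof.* We use induction on $t$.

*Base case.* For $t=2$, (6) gives $|a|_1+\lambda\le n$. In layer $1$, place a block for $\Omega$ whose list contains the coordinates $x_i$ and all grid walls $\pm(z_i-k2^{-a_i})$. Apply Lemma 6 to each cell. The entire network has $O(2^n)$ edges.

*Choosing coarser grids.* Let $(a,\lambda)$ be $(t+1)$-admissible, with $t\ge2$. For each coordinate $j$, we find a $t$-admissible pair $(b,\mu)$ such that
$$0\le b\le a,\qquad\mu=a_j-b_j,\qquad|a-b|_1\le n-\lambda.\tag{7}$$

Put $\kappa=\lfloor t/2\rfloor n\ge n$. We first check that $\sum_i(a_i-\kappa)_+\le n-\lambda$. For even $t$ the sum is zero. For odd $t$ we have $(t+1)n=2\kappa+2n$. If exactly one coordinate exceeds $\kappa$, the claim is the third inequality of (6). If at least two do, the sum is at most $|a|_1-2\kappa$, which is at most $n-\lambda$ by the first inequality.

Start from $b_i=\min\{a_i,\kappa\}$. Decrease coordinates one unit at a time, touching coordinate $j$ only when all others are zero. Stop when $|a-b|_1=n-\lambda$ or $b=0$, and set $\mu=a_j-b_j$. Then (7) holds, $\mu\le n$, and $|b|_\infty\le\kappa$. It remains to check the first and third inequalities of (6) for $(b,\mu)$.

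- Suppose $b_i=0$ for all $i\ne j$. Then $|b|_1+\mu=|b|_\infty+\mu=a_j\le\lceil t/2\rceil n$. Since $\max\{|b|_\infty,n\}\le\kappa$, both inequalities follow.
- Otherwise $|b|_1=|a|_1+\lambda-n$ and $b_j=\min\{a_j,\kappa\}$. We have
$$\mu+\max\{|b|_\infty,n\}\le\max\{|a|_\infty,n\}\le\lceil t/2\rceil n.$$
The left inequality is clear if $\mu=0$, and if $\mu>0$ its left side equals $a_j$. This display gives the third inequality. Adding $|b|_1$ to its left inequality and using the admissibility of $(a,\lambda)$ gives the first.

*Building the layer.* For each $j$, apply the induction hypothesis to the corresponding pair $(b,\mu)$. The list of a coarse cell contains $x_1,\dots,x_d$ and the $O(2^\mu)$ walls $\pm(z_j-k2^{-a_j})$ that lie in its $z_j$-interval. Run these $d$ networks in parallel.

A cell of grid $a$ has one parent cell in each of the $d$ coarse grids. It is the intersection of these parents with $2d$ halfspaces from their lists. Lemma 6 provides its block in layer $t+1$, with at most $4d$ incoming edges per neuron.

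At any input, at most $2^d$ blocks of each coarse grid are nonzero. Each of them feeds at most $2^{|a-b|_1}$ blocks of size $O(2^\lambda)$. By (7), the added energy is $O(2^n)$. ∎

**Lemma 8.** *Let $(a,0)$ be $(L-1)$-admissible. Suppose each cell $R$ of grid $a$ meets $O(1)$ closed dyadic cubes $Q\subset\Omega$ of a given side length. For each intersecting pair, let $\phi_{R,Q}$ be shallow of size $O(2^n)$. Then $\sum\phi_{R,Q}\mathbf 1_{R\cap Q}$ is an $L^p$ limit of depth-$L$ networks with worst-case energy $O(2^n)$.*

*Proof.* Use Lemma 7 to place a block for each $R$ in layer $L-1$. Its list contains the coordinates and the walls of the cubes that meet $R$. Use Lemma 6 to place a block for each $R\cap Q$ in layer $L$, whose list consists of the affine functions in $\phi_{R,Q}$. The output takes the corresponding linear combination.

Only $O(1)$ blocks in either layer are nonzero at one input, and each has $O(2^n)$ outgoing edges. Dominated convergence applies as $M\to\infty$. ∎

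### Assembling the Approximation

Put $t=L-1\ge2$ and
$$\rho_0=\min\Big\{\frac{t-1}d,\ \frac t{d+1},\ \lfloor t/2\rfloor\Big\}.$$
For $d=1$ the minimum is the third term. For $d\ge2$ the third term is redundant. In both cases $\beta=1+d\rho_0\ge\lceil L/2\rceil$. It follows that
$$s\rho_0+\min\{s/d,2\}\ge\alpha.\tag{8}$$
Indeed, the left side equals $s\beta/d$ if $s\le2d$, and it is at least $2\beta$ otherwise.

Let $f\in\mathcal F^s$ and $J=\lfloor\rho_0n\rfloor$. On each dyadic cube of side $2^{-j}$, let $\Pi_j$ be the Taylor polynomial of $f$ of degree $r$ at the center. Then $|f-\Pi_j|\le C2^{-js}$. With $\Pi_{-1}=0$, we have almost everywhere
$$f=(f-\Pi_J)+\sum_{j=0}^J(\Pi_j-\Pi_{j-1}).$$
We approximate each term separately. The sets $R\cap Q$ used below overlap only in measure zero.

**The remainder.** For a cube of side $2^{-J}$ with center $x_Q$, substitute $x=x_Q+\sqrt d\,2^{-J}y$. The cube then lies in $\{\|y\|_2\le1/2\}$. The Taylor remainder has $s$-Hölder norm at most $C2^{-Js}$ for $y\in[-1,1]^d$. Apply Lemma 5 with $N=2^n$ on each cube.

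For $z=x$ and $a=(J,\dots,J)$, the pair $(a,0)$ is $t$-admissible. By Lemma 8 and (8), a network with energy $O(2^n)$ approximates $f-\Pi_J$ within
$$Cn^3\,2^{-Js}\,2^{-n\min\{s/d,2\}}\le Cn^32^{-\alpha n}.$$

**The polynomial terms.** Let
$$\Theta=\Big\{\frac{(1,k_2,\dots,k_d)}{1+k_2+\dots+k_d}:\ k_i\in\{0,\dots,r\}\Big\}.$$
No nonzero homogeneous polynomial of degree $k\le r$ vanishes on $\Theta$. By duality, the powers $(\theta\cdot x)^k$, $\theta\in\Theta$, span the homogeneous polynomials of degree $k$. Rescaling a cube $Q$ of side $2^{-j}$ to unit size therefore gives
$$\Pi_j-\Pi_{j-1}=\sum_{\theta\in\Theta}g_{Q,\theta}(\theta\cdot x)\ \text{ on }Q,\qquad|g_{Q,\theta}''|\le C2^{(2-s)j}\ \text{ on }\theta\cdot Q.$$

Fix $j$ and $\theta$. Put $\rho=j/n\in[0,\rho_0]$ and
$$\gamma(\rho)=\min\Big\{t-1-(d-1)\rho,\ \frac{t-(d-1)\rho}2,\ \lfloor t/2\rfloor\Big\}.$$
The definition of $\rho_0$ implies $\gamma(\rho)\ge\rho_0\ge\rho$. Use the coordinates $z=(\theta\cdot x,x_2,\dots,x_d)$ and the grid
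$$a=(\lfloor\gamma(\rho)n\rfloor,\ j,\dots,j).$$
The three terms defining $\gamma$ ensure that $(a,0)$ is $t$-admissible. Since $a_1\ge j$ and $\theta_1\ge c$, each cell has diameter at most $C2^{-j}$. It therefore meets $O(1)$ of the cubes $Q$.

On $R\cap Q$, the variable $\theta\cdot x$ ranges over an interval of length at most $2^{-a_1}$. Interpolate $g_{Q,\theta}$ linearly on $2^n$ equal parts of this interval. The result is shallow of size $O(2^n)$. Its error is at most
$$C2^{(2-s)j}\,2^{-2a_1-2n}\le C2^{-n\varphi(\rho)},\qquad\varphi(\rho)=(s-2)\rho+2\gamma(\rho)+2.$$

The function $\varphi$ is concave. At the endpoints, using (8) for the second,
$$\varphi(0)=2\lfloor t/2\rfloor+2=2\lceil L/2\rceil\ge\alpha,\qquad\varphi(\rho_0)\ge s\rho_0+2\ge\alpha.$$
Hence $\varphi\ge\alpha$ on $[0,\rho_0]$. By Lemma 8, the term indexed by $(j,\theta)$ is approximated within $C2^{-\alpha n}$ using energy $O(2^n)$.

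**The sum.** Run these $O(n)$ networks in parallel with a common output. The worst-case energy is at most $Cn2^n$, and the error is at most $Cn^32^{-\alpha n}$. Choosing the largest $n$ that meets the budget gives $\varepsilon_{\max}(E)\le E^{-\alpha}(\log E)^C$. ∎

## D. Proof of Theorem 1, Part 3

Suppose that every depth-$L$ network with worst-case energy $E$ agreed, outside measure $o(1)$, with a depth-$L$ network having $E^{\beta'+o(1)}$ edges. Lemma 4 with $s=1$ would then give $\varepsilon_{\max}(E)\ge E^{-\beta'/d-o(1)}$.

For $s=1$ we have $\alpha=\beta/d$, so Appendix C gives $\varepsilon_{\max}(E)\le E^{-\beta/d+o(1)}$. Therefore $\beta'\ge\beta$. ∎
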